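# Differentially Private Contingency Tables on Which Classical Tests Stay Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contingency table protected by differential privacy usually cannot be handed to standard statistical software, because the privacy noise is mistaken for association. The usual remedy is to change the test. We ask whether one can change the table instead, so that every permutation test of independence, Fisher's included, keeps its exact level at every sample size. We construct such a release. Near independence, its expected error on an $r\times c$ table is $O(rc/\epsilon)$, the optimal order even without exactness. Under $(\epsilon,\delta)$-differential privacy a similar bound holds for every table. We then determine two limits of pure differential privacy. Strong associations can be reproduced only by reducing the size of the table, and we find the asymptotically largest size. For three groups of $n$ binary outcomes, exactness for all three pairwise comparisons raises the smallest squared error from $O(1/\epsilon^2)$ to $(4/(1+e^\epsilon)+o(1))n$. Randomized response with a corrected total attains this bound.

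## 1. Introduction

Tables of counts are published so that other people can analyze them, and a test of independence is often the first analysis. When the records are sensitive, the table may be protected by differential privacy (Dwork et al., 2006). The analyst, however, will often use software that knows nothing about this protection. Two examples show what can happen.

**Example 1.1 (Noisy counts).** Adding Laplace noise to each cell changes each count by about $1/\epsilon$, but it invalidates the classical tests. Wang, Lee and Kifer (2015) illustrate this with the election table $\left(\begin{smallmatrix}238&262\\265&235\end{smallmatrix}\right)$. Its $p$-value is $0.0876$, and one noisy copy at $\epsilon=0.2$ gives $0.0084$. They respond by deriving null distributions that account for the noise.

**Example 1.2 (Randomized response).** Suppose instead that each attribute of each record is randomized separately (Warner, 1965). Independent attributes stay independent, so the classical tests remain valid. But a constant fraction of the records is altered, and the counts move by order $\sqrt n$ or more.

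In this paper we ask whether one private table can have the accuracy of the first example and the validity of the second. We call a release *exact* if every permutation test of independence keeps its level when run on it. The answer has three parts.

1. **One null hypothesis.** An exact release exists whose error near independence has the same order as that of Laplace noise. The margins stay private, and no condition on sample size or cell counts is needed (Theorems 1 and 2).
2. **Strong associations.** An exact $\epsilon$-differentially private table of full size cannot reproduce odds ratios far from 1. A smaller table can, and we determine how small it must be (Theorems 3 and 4).
3. **Several null hypotheses.** If all pairwise comparisons among three groups must be exact, a trusted curator cannot report the differences between groups more accurately than randomized response does (Theorem 5).

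Section 2 fixes notation and Section 3 discusses related work. Section 4 presents the results, Section 5 illustrates them, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Preliminaries and Notations

- A table $T$ is an $r\times c$ array of nonnegative integers, with $r,c\ge2$ and $k=rc$ cells. Its size $|T|$ is the sum of its entries.
- The margins of $T$ are its row sums $a$ and column sums $b$. A *fiber* is the set of all tables with given margins.
- For a distribution $P$ on the cells, $I(P)$ is the mutual information between row and column. We put $G(T)=|T|\,I(T/|T|)$ and $G(0)=0$. Thus $2G$ is the likelihood ratio statistic.
- Norms and inner products of tables are taken entrywise, and $\mathrm{TV}$ is total variation distance.

### 2.1. Review of Exact Tests

Let $T\sim\text{Multinomial}(n,P)$. If $P$ is a product distribution, the law of $T$ given its margins is the hypergeometric law
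$$h(T)=\frac{\prod_i a_i!\,\prod_j b_j!}{|T|!\,\prod_{i,j}T[i,j]!}.$$
A *permutation test* of level $\alpha$ is a function $\phi$ from tables to $[0,1]$ with $\sum_{T\in F}h(T)\phi(T)\le\alpha$ for every fiber $F$. *Fisher's $p$-value* for $T$ is the sum of $h(T')$ over the tables $T'$ in its fiber with $h(T')\le h(T)$.

**Definition 1 (Exact release).** A *release* is a randomized map from tables $T$ of a given size to tables $S$ of at most that size. It is *exact* if, for every product distribution $P$, the law of $S$ given the margins of $S$ is $h$.

A release is exact if and only if every permutation test keeps its level on it. One direction is immediate. For the other, take a table $s$ in a fiber $F$ and put $\phi=\frac12+\frac12(1_{\{s\}}-h(s)1_F)$. Both $\phi$ and $1-\phi$ have level $\frac12$, which forces $\Pr(S=s)=h(s)\Pr(S\in F)$.

### 2.2. Review of Differential Privacy

**Definition 2 (Differential privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private (DP) if
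$$\Pr(\mathcal A(T)\in E)\le e^\epsilon\Pr(\mathcal A(T'))\in E)+\delta$$
for all sets $E$ and all tables $T,T'$ that differ in the value of one record. The case $\delta=0$ is called $\epsilon$-DP, or pure DP.

We use three standard facts (Dwork and Roth, 2014). Post-processing preserves privacy. The parameters add under adaptive composition. Under $\epsilon$-DP, changing $d$ records changes probabilities by a factor of at most $e^{\epsilon d}$.

The discrete Laplace distribution on the integers is $\nu_\lambda(v)\propto e^{-\lambda|v|}$. If $V\sim\nu_\lambda$ and $0\le u<\lambda$, summing geometric series gives
$$E|V|\le\frac1\lambda,\qquad EV^2\le\frac2{\lambda^2},\qquad Ee^{u|V|}=\frac{\tanh(\lambda/2)}{\tanh((\lambda-u)/2)}\le\frac{\lambda}{\lambda-u}.\tag{1}$$

## 3. Related Work

Most work on private testing adapts the test to the noise. Wang, Lee and Kifer (2015), Gaboardi et al. (2016) and Kifer and Rogers (2016) calibrate independence tests on noisy tables by asymptotics or simulation. Kim and Schrab (2023) obtain finite-sample validity for private permutation tests. Their curator runs one chosen test and does not publish a table. The permutation testbed of Wang, Lee and Kifer allows any statistic but treats the margins as public. Cho and Awan (2024) and the analysis of data swapping by Bailie, Gong and Meng (2025) also keep margins public.

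For synthetic data, Montoya Perez et al. (2024) found empirically that common private generators often inflate the level of standard tests. Awan and Cai (2020) construct synthetic samples that preserve efficient estimators asymptotically. That independent misclassification preserves the null hypothesis, as in Example 1.2, goes back to Bross (1954). We know of no earlier exact release that protects the margins and has error $O(1/\epsilon)$ per cell.

Two of our ingredients are borrowed. Following a noisy channel by its Bayes inverse leaves the prior invariant. This is one round of data augmentation (Tanner and Wong, 1987), and it is also used for invariant post-randomization (Gouweleeuw et al., 1998). It requires a known prior, whereas our null law depends on private margins. Second, Jacobsen et al. (2026), building on Canonne et al. (2019), show that $\min_Q\{\mathrm{KL}(Q\|R)+\epsilon\,\mathrm{TV}(P,Q)\}$ is the best rate of private evidence for $P$ against a simple null $R$. The quantity $J$ in Theorem 3 is its minimum over product distributions $R$. What is new there is that $J$ determines the size of an exact table.

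## 4. Exact Private Releases

### 4.1. The Release Algorithm

If the margins were public, we could add noise to the table and then sample from the posterior under the prior $h$. To protect the margins, we first move the data to a fiber with noisy margins. This move must preserve both independence and the closeness of neighboring datasets.

Let $x$ be a sequence of $n$ labels and let $a'$ be a vector of target counts with sum $n$. The operation $\text{Relabel}(x,a')$ works as follows. For each label $i$ that occurs more than $a'_i$ times, keep it on $a'_i$ uniformly chosen records and free the others. Then give the missing labels to the freed records in uniformly random order. If $x$ has counts $a$, this changes $\|a-a'\|_1/2$ labels.

**Lemma 1.** *If $x$ and $\bar x$ agree outside position $t$, then $\mathrm{Relabel}(x,a')$ and $\mathrm{Relabel}(\bar x,a')$ can be coupled to differ in at most two positions other than $t$.*

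For the proof, see Appendix A.

> **Algorithm 1: Exact release**
>
> **Input:** records $(x_t,y_t)_{t\le n}$ with table $T$, and a noise distribution $\nu$.
>
> 1. Add independent $\nu$-noise to the $r+c$ margins. Let $a'$ and $b'$ be nonnegative integer vectors with sum $n$ that are closest in $\ell_1$ to the noisy row and column sums.
> 2. Independently draw $x^*=\text{Relabel}(x,a')$ and $y^*=\text{Relabel}(y,b')$. Let $T^*$ be the table of $(x^*_t,y^*_t)_{t\le n}$.
> 3. Put $Y=T^*+V$, where $V$ has independent entries with law $\nu$.
> 4. Output a table $S$ with margins $(a',b')$, drawn with probability proportional to $h(S)\prod_{i,j}\nu(Y[i,j]-S[i,j])$.

Put $\lambda=\epsilon/14$. The *pure version* uses $\nu=\nu_\lambda$. The *truncated version* uses $\nu_\lambda$ conditioned on $|v|\le B$, where $B=10+\lceil\lambda^{-1}\log(14/\delta)\rceil$ and $0<\delta<1$. Step 4 can be done by enumeration, which takes at most $n+1$ terms for a $2\times2$ table and polynomially many for fixed $r,c$.

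**Theorem 1.** *Both versions are exact. The pure version is $\epsilon$-DP and the truncated version is $(\epsilon,\delta)$-DP.*

*Proof.* Let $P$ be a product distribution and condition on $(a,b,a',b')$. Then $x$ and $y$ are independent, and each is uniform among the sequences with its counts. Relabeling commutes with permutations of the records, so the same holds for $x^*$ and $y^*$. Hence $T^*\sim h$. Step 4 samples from the conditional law of $T^*$ given $Y$. Therefore $(S,Y)$ and $(T^*,Y)$ have the same law, and $S\sim h$.

Now add noise to two integer vectors at $\ell_1$ distance at most $d\le10$. On the common support, the probabilities differ by a factor of at most $e^{d\lambda}$. In the truncated version, each noisy vector falls outside the support of the other with probability at most $de^{-\lambda(B-10)}\le d\delta/14$.

For step 1 we may take $d=4$. For fixed $(a',b')$, Lemma 1 couples the relabeled versions of neighboring datasets so that at most five records differ. Averaging over this coupling, steps 2 and 3 satisfy the same bound with $d=10$. Composition gives the claim, since step 4 is post-processing. ∎

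The proof shows that the output is hypergeometric given its margins whenever $T\sim h$ on any one fiber. It therefore also covers the test of sample proportions, where the row sums are public and we keep $a'=a$.

### 4.2. Accuracy

Write $P[i,j]=u_iv_je^{\gamma[i,j]}$ with $u_i,v_j\ge0$. Given its margins, a real sample from $P$ has the law $h_\gamma(T)\propto h(T)e^{\langle\gamma,T\rangle}$.

**Theorem 2.**

*(a) Suppose $\max|\gamma[i,j]|\le\beta\le\epsilon/42$. The pure version satisfies*
$$E\|S-T\|_1\le 154\,k/\epsilon .$$
*Moreover, the law of $S$ given its margins is within total variation distance $10\sqrt{k\beta/\epsilon}$ of $h_\gamma$, on average over those margins.*

*(b) The truncated version satisfies $\|S-T\|_1\le4kB$ for every input, with probability one.*

*(c) If $\epsilon\le1$, $n\ge8k/\epsilon^2$ and $P$ is uniform, then every $\epsilon$-DP release, exact or not, has $E\|S-T\|_1\ge k/(12\epsilon)$.*

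For the proof, see Appendix B. We have not optimized the constants. Local alternatives have $\beta=O(n^{-1/2})$, so for fixed $k$ and $\epsilon$, no test loses conditional power in the limit. In the regime $\epsilon\asymp n^{-1/2}$ of Wang, Lee and Kifer, the null error keeps the order of Laplace noise and the level is still exact.

### 4.3. Strong Associations

The restriction to weak associations in Theorem 2(a) cannot be removed. Define
$$J(P)=\min_Q\{I(Q)+\epsilon\,\mathrm{TV}(P,Q)\},$$
where $Q$ ranges over all distributions on the cells. When $I(P)>0$, put $\rho(P)=J(P)/I(P)\in(0,1]$.

**Theorem 3.** *Fix $r,c,\epsilon$ and let $n\to\infty$.*

*(a) Consider any $\epsilon$-DP releases on which Fisher's $p$-value is valid at all levels under all product distributions. If $I(P)>0$ and $S/|S|\to P$ in probability under $P$, then $|S|\le(\rho(P)+o_P(1))\,n$.*

*(b) There is a single sequence of exact $\epsilon$-DP releases with both of the following properties.*

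- *For every $P$ with $I(P)>0$, we have $|S|/n\to\rho(P)$ in probability and $\|S/|S|-T/n\|_1=O_P(1/n)$.*
- *Under every product distribution, and under alternatives contiguous to one, $\Pr(|S|=n)\to1$ and $\|S-T\|_1=O_P(\log n)$.*

For the proof, see Appendix C. Thus $\rho(P)n$ acts as an effective sample size. Part (a) uses validity at exponentially small levels, and by Theorem 2(b) it has no analogue for fixed $\delta>0$.

An exact release can have error $o_P(n)$ at $P$ precisely when $J(P)=I(P)$. For small $\epsilon$ this condition is explicit.

**Theorem 4.** *Let $P$ have positive marginals $p,q$, and put $L[i,j]=P[i,j]/(p_iq_j)$. If $J(P)=I(P)$, then $\max L\le e^\epsilon\min L$. The converse holds when $e^\epsilon\le5/4$.*

For the proof, see Appendix D.

### 4.4. Pairwise Comparisons

An analyst who finds that three groups differ will next compare them in pairs. Let $T$ be a $3\times2$ table with rows $(t_i,n-t_i)$, where the $t_i\sim\text{Binomial}(n,p_i)$ are independent. The group size $n$ is public, and neighboring tables differ in one outcome.

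A permutation test of $p_i=p_j$ shuffles outcomes between groups $i$ and $j$ and holds the third group fixed. Its statistic may depend on the whole table, for example through a pooled variance. As in Section 2.1, all these tests keep their levels precisely under the following condition.

**Definition 3.** A release is *pairwise exact* if, whenever $p_i=p_j$ with $i\ne j$, the law of $S$ given its margins and its remaining row is proportional to $h$.

**Theorem 5.** *Let $p_1=p_2=p_3=\frac12$ and $\omega=\tanh(\epsilon/2)$.*

*(a) Take any pairwise exact $\epsilon$-DP release. Let $F$ be a fiber that $S$ hits with positive probability and whose margins satisfy $\max_i a_i\le b_1<\min_{i\ne j}(a_i+a_j)$. There are constants $\psi,\zeta_1,\zeta_2,\zeta_3$ such that, on $F$,*
$$E[t_i\mid S]=\psi\,S[i,1]+\zeta_i,\qquad |\psi|\le\omega n/\max_i a_i .$$

*(b) For fixed $\epsilon$, the infimum of $E\|S-T\|_2^2$ over pairwise exact $\epsilon$-DP releases is*
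$$\Big(\frac{4}{1+e^\epsilon}+o(1)\Big)\,n .$$

For the proof, see Appendix E. The three hypotheses force the posterior mean to be affine across the whole fiber. Privacy bounds it at the extreme tables, and this bounds its slope at the typical ones. Randomized response has $\psi=\omega$.

On the same data, Algorithm 1 has squared error $O(1/\epsilon^2)$, by (1) and because $Y-S$ has the law of $V$. The gap is specific to pure DP. Flipping each outcome with probability $O(\log(1/\delta)/(\epsilon^2n))$ is pairwise exact, and for $\epsilon\le1$ and large $n$ the resulting counts are $(\epsilon,\delta)$-DP (Cheu et al., 2019).

## 5. Numerical Illustrations

We evaluate the formulas at $\epsilon=0.2$, where $e^\epsilon\approx1.22$. These are calculations, not simulations.

For the proportions in Example 1.1, $\max L/\min L=262/235\approx1.11$. Large samples from that population can therefore be released exactly at asymptotically full size. For a $2\times2$ population with uniform marginals, this is possible precisely when the odds ratio lies between $e^{-0.4}\approx0.67$ and $e^{0.4}\approx1.49$. If its two attributes always agree, taking $Q$ uniform gives $\rho\le0.1/\log2<0.15$.

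For three groups, the smallest squared error of a pairwise exact release is about $1.80n$. Discarding everything except the margins and drawing a fresh hypergeometric table gives $2n$.

## 6. Conclusions

A private table can make all permutation tests of independence exact, at only a constant-factor cost in accuracy near the null. Under pure differential privacy, strong associations require a smaller table, and three overlapping null hypotheses already force the error of randomized response. It remains open whether step 4 can be done exactly in time polynomial in $r$, $c$ and $n$, and which families of hypotheses on multiway tables can be kept exact together with error bounded in $n$.

## Appendix A. Proof of Lemma 1

Remove record $t$, and let $a^-$ be the counts of the other labels. Order the records with each label $i$ uniformly at random, and let those in the first $a'_i$ places keep it. Let $H$ be the set of records left over. Let $\Sigma$ contain $(a'_i-a^-_i)_+$ distinguishable copies of each label $i$, so that $|\Sigma|=|H|+1$. Draw a uniform bijection $\sigma:H\cup\{\star\}\to\Sigma$. This gives a labeling $z$ of the $n-1$ records that does not depend on $x_t$.

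Now restore record $t$ with label $i$.

- If $a^-_i<a'_i$, record $t$ takes a fixed copy of $i$ in $\Sigma$. If a record of $H$ held that copy, it takes $\sigma(\star)$ instead. Each bijection from $H$ to the remaining copies arises from exactly $|H|+1$ choices of $\sigma$, so the result is uniform.
- If $a^-_i\ge a'_i$, insert $t$ at a uniform position in the order for label $i$. Exactly one additional record, possibly $t$, now lies beyond the first $a'_i$ places. It takes $\sigma(\star)$.

In both cases the result has the law of $\text{Relabel}(x,a')$ and differs from $z$ in at most one position other than $t$. Using the same $z$ for $x$ and $\bar x$ proves the lemma. ∎

## Appendix B. Proof of Theorem 2

Let $D=\|a-a'\|_1+\|b-b'\|_1$. Step 2 changes at most $D/2$ records, so $\|T^*-T\|_1\le D$. By the triangle inequality, $D$ is at most twice the $\ell_1$ norm of the noise in step 1. Note also that $r+c\le k$.

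**(a)** By (1), $ED\le2k/\lambda$. Condition on $(a,b,a',b')$. Let $\mathbb P$ be the law of $(T,T^*,Y,S)$, and let $\mathbb P_0$ be its law when $T\sim h$. Then $d\mathbb P/d\mathbb P_0=e^{\langle\gamma,T\rangle}/Z$ for a constant $Z$.

Under both measures, the law of $S$ given $Y$ is the $\mathbb P_0$-law of $T^*$ given $Y$. Put $u=\lambda/3$ and $\xi=\langle\gamma,T-Y\rangle$. Bayes' formula gives
$$E[e^{u\|S-Y\|_1}\mid Y]=E_0[e^{u\|V\|_1}\mid Y]=\frac{E[e^{u\|V\|_1-\xi}\mid Y]}{E[e^{-\xi}\mid Y]}.$$
Take logarithms, average over $Y$, and apply Jensen's inequality to each of the three terms:
$$u\,E\|S-Y\|_1\le\log Ee^{u\|V\|_1-\xi}+E\xi .$$
We have $|\xi|\le\beta D+\beta\|V\|_1$, and $E\xi\le\beta D$ because $EV=0$. Since $\beta\le\lambda/3$, (1) bounds the right side by $2\beta D+k\log3$. Hence
$$E\|S-T\|_1\le E\|S-Y\|_1+E\|V\|_1+D\le3D+5k/\lambda .$$
Averaging over the margins gives $11k/\lambda=154k/\epsilon$.

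For the second claim, condition again and define $\mathbb P'$ by $d\mathbb P'/d\mathbb P_0=e^{\langle\gamma,S\rangle}/Z'$. Under $\mathbb P'$, the table $S$ has law $h_\gamma$. Also $Z'=E_0e^{\langle\gamma,T^*\rangle}\le e^{\beta D}Z$. By data processing, the KL divergence of the law of $S$ from $h_\gamma$ is at most
$$\mathrm{KL}(\mathbb P\|\mathbb P')=E\langle\gamma,T-S\rangle+\log(Z'/Z)\le\beta\,(E\|S-T\|_1+D).$$
By convexity of KL we may average out $(a,b)$. The mean divergence is then at most $13k\beta/\lambda=182k\beta/\epsilon$. Pinsker's and Jensen's inequalities bound the mean total variation distance by $\sqrt{91k\beta/\epsilon}$.

**(b)** Here $D\le2kB$, and every entry of $S$ and of $T^*$ is within $B$ of the corresponding entry of $Y$.

**(c)** Fix two cells. Let $X$ be the true count in the first, $\hat X$ its released count, and $m$ the total true count in the two. Given $m$ and all other cells, $X\sim\text{Binomial}(m,\frac12)$. By unimodality, the total variation distance between $X$ and $X+1$ is the largest binomial probability, which is at most $(m+1)^{-1/2}$.

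Moving one record changes the output law by at most $\tanh(\epsilon/2)\le\epsilon/2$ in total variation. Since $m\sim\text{Binomial}(n,2/k)$, we have $E(m+1)^{-1}\le k/(2n)$. So the distance between the laws of $(X,\hat X)$ and $(X+1,\hat X)$ is at most
$$\sqrt{k/(2n)}+\epsilon/2\le3\epsilon/4 .$$
Put $W=X-\hat X$. Then $\Pr(W=w)=\Pr(W\le w)-\Pr(W+1\le w)\le3\epsilon/4$ for every integer $w$.

Adding an independent uniform variable on $[-\frac12,\frac12]$ to $W$ gives a density bounded by $3\epsilon/4$, and hence a mean absolute value of at least $1/(3\epsilon)$. Thus $E|W|\ge1/(3\epsilon)-1/4\ge1/(12\epsilon)$. Sum over the cells. ∎

## Appendix C. Proof of Theorem 3

Put $N=(n+1)^k$, which bounds the number of tables of size at most $n$. A multinomial coefficient with total $m$, $d$ categories and empirical entropy $H$ lies between $(m+1)^{-d}e^{mH}$ and $e^{mH}$ (Cover and Thomas, 2006, Theorem 11.1.3). Applying this to the cells and to both margins gives, for $|s|\le n$,
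$$N^{-1}e^{-G(s)}\le h(s)\le Ne^{-G(s)}.\tag{2}$$

**(a)** By (2), Fisher's $p$-value is at most $N^2e^{-G(S)}$. Fix $\xi>0$ and let $E_n=\{s:G(s)\ge n(J(P)+\xi)\}$. Under every product distribution, validity gives
$$\Pr(S\in E_n)\le N^2e^{-n(J(P)+\xi)}.\tag{3}$$

Suppose that under $P$ we had $\Pr(S\in E_n)\ge2\zeta>0$ along a subsequence. By the law of large numbers, there are inputs $T_n$ with $T_n/n\to P$ on which $E_n$ has probability at least $\zeta$. Let $Q$ attain $J(P)$, and choose tables $T'_n$ of size $n$ with $T'_n/n\to Q$. On input $T'_n$, the set $E_n$ has probability at least $\zeta e^{-\epsilon\|T_n-T'_n\|_1/2}$.

Under the product of the marginals of $T'_n/n$, the input $T'_n$ has probability at least $N^{-1}e^{-G(T'_n)}$. So under that product distribution $\Pr(S\in E_n)\ge e^{-nJ(P)-o(n)}$, contradicting (3).

Hence $G(S)\le nJ(P)+o_P(n)$. Since $G(S)=|S|(I(P)+o_P(1))$, the claim follows.

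**(b)** For small $n$ use Algorithm 1. For large $n$ put $\epsilon_2=\epsilon/\log n$ and $\epsilon_1=\epsilon-\epsilon_2$. We build a nearly exact release and then correct it.

*Step 1: a table for weak associations.* Let $S_0$ be the output of the pure version of Algorithm 1 with budget $\epsilon_2$. Put $\kappa=h/(h+N^{-6})$. With probability $\kappa(S_0)$, let $S_1=S_0$. Otherwise draw $S_1$ from the fiber of $S_0$ with probability proportional to $\kappa$.

Since $h(1-\kappa)=N^{-6}\kappa$, this step preserves the law $h$, and under that law it redraws with probability at most $N^{-5}$. Since $\kappa\ge h/2$, the sum of $\kappa$ over a fiber is at least $\frac12$. Therefore, for every input,
$$\Pr(S_1=s\mid T)\le3\kappa(s)\le3N^6h(s).\tag{4}$$

*Step 2: measuring the association.* Independently add $\nu_{\epsilon_1/2}$-noise to each cell of $T$ and clip to $[0,n]$. Call the result $U$. It is $\epsilon_1$-DP, it takes at most $N$ values, and $\Pr(U=y\mid T)\le e^{-\epsilon_1\|y-T\|_1/2}$. Define
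$$\hat J=\min_Q\{nI(Q)+\tfrac{\epsilon_1}2\|U-nQ\|_1\}.$$
If $T\sim h$ on any fiber, summing over $T$ and $y$ and using (2) gives
$$\Pr(\hat J\ge g)\le N^3e^{-g}.\tag{5}$$

*Step 3: choosing the output.* Let $\tau=12\log N$, and let $A$ be the event that $\hat J\ge\tau$ and $U\neq0$. Off $A$, output $S_1$. On $A$, output the entrywise floor $\lfloor mU/|U|\rfloor$, where $m\in\{0,\dots,n\}$ is the largest value for which this table has $G\le\hat J-\tau$. Write $K(T,s)$ for the probability of output $s$. By composition, $K$ is $\epsilon$-DP.

*Step 4: restoring exactness.* When $T\sim h$ on a fiber $F$, the output law of $K$ is the law of $S_1$ plus
$$\Delta_F(s)=\Pr(A,\ \text{output}=s)-\Pr(A,\ S_1=s).$$
This signed measure has total mass zero. By (5) and (2), its first term is at most $N^3e^{-G(s)-\tau}\le N^{-8}h(s)$. Since $U$ and $S_1$ are independent given $T$, (4) and (5) bound the second by $3N^{-3}h(s)$.

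Let $\pi$ be the law obtained by choosing a fiber of size at most $n$ uniformly and then drawing from $h$. Then $\pi\ge h/N$, so $|\Delta_F|\le3N^{-2}\pi$. With $\eta=1/N$ and $F(T)$ the fiber of $T$, define
$$K'(T,s)=(1-\eta)K(T,s)+\big[\eta\,\pi(s)-(1-\eta)\Delta_{F(T)}(s)\big].$$
For every $T$, the bracket has total mass $\eta$ and lies between $(1-3/N)\eta\pi(s)$ and $(1+3/N)\eta\pi(s)$. For large $n$ it is therefore positive and varies with $T$ by a factor of at most $e^\epsilon$. So $K'$ is an $\epsilon$-DP release.

When $T\sim h$ on $F$, the terms $\Delta_F$ cancel, and the output law is a mixture of $\pi$ and the law of $S_1$. Hence $K'$ is exact.

*Step 5: accuracy.* The releases $K'$ and $K$ can be coupled to agree with probability at least $1-\eta$, so it suffices to study $K$.

Suppose $I(P)>0$. Then $U=T+O_P(1)$ and $\hat J/n\to J(P)>0$ in probability, so $\Pr(A)\to1$. By continuity of $I$, we have $G(\lfloor mU/|U|\rfloor)=mI(P)+o_P(n)$ uniformly in $m\le n$. Hence the selected $m$ satisfies $m/n\to\rho(P)$. Rounding changes each entry by less than one, which gives the first property.

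Under a product distribution, both $A$ and the redraw in Step 1 have vanishing probability. Theorem 2(a) gives $\|S_0-T\|_1=O_P(\log n)$. These statements carry over to contiguous alternatives. ∎

## Appendix D. Proof of Theorem 4

Let $L_-=\min L$ and $L_+=\max L$. If they are equal, then $I(P)=J(P)=0$, so assume $w=L_+-L_->0$.

Move mass $t$ from a cell where $L=L_+$ to a cell where $L=L_-$. The right derivative of $I$ at $t=0$ is $\log(L_-/L_+)$, possibly $-\infty$. If $J(P)=I(P)$, this derivative is at least $-\epsilon$. This proves the first claim.

Conversely, suppose $L_+\le e^\epsilon L_-$ and $e^\epsilon\le5/4$, so that $w\le L_-/4$. Let $Q$ have marginals $p',q'$. Put $R=p'\otimes q'$, $R_0=p\otimes q$ and $d=\mathrm{TV}(R,R_0)$. For any function $f$ on the cells with values in $[L_-,L_+]$, the variational formula for KL gives
$$I(Q)\ge\langle Q,\log f\rangle-\log\langle R,f\rangle\ge\langle P,\log f\rangle-\epsilon\,\mathrm{TV}(P,Q)-\langle R,f\rangle+1 .$$
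Also
$$f-L-L\log(f/L)=\int_0^{f-L}\frac{x}{L+x}\,dx\le\frac{(f-L)^2}{2L_-}.$$
Using $P=LR_0$ and $I(P)=\langle P,\log L\rangle$, we obtain
$$I(Q)+\epsilon\,\mathrm{TV}(P,Q)-I(P)\ge\langle R_0-R,f\rangle-\frac{\max(f-L)^2}{2L_-}.\tag{6}$$

Let $f_1$ equal $L_-$ where $R>R_0$ and $L_+$ elsewhere. Then $\langle R_0-R,f_1\rangle=wd$. Since $\sum_ip_iL[i,j]=\sum_jq_jL[i,j]=1$,
$$\langle R-R_0,L\rangle=\langle(p'-p)\otimes(q'-q),L\rangle\le2w\,\mathrm{TV}(p,p')\,\mathrm{TV}(q,q')\le2wd^2 .$$
Take $f=(1-\theta)L+\theta f_1$ with $\theta=\min(1,4d)$. The right side of (6) is at least
$$w\,[\theta d-2(1-\theta)d^2-\theta^2/8]\ge0 .$$
Thus $J(P)\ge I(P)$, and $Q=P$ gives equality. ∎

## Appendix E. Proof of Theorem 5

Write $s_i=S[i,1]$. Within a fiber, a table is determined by $s=(s_1,s_2,s_3)$. A *transfer* adds one to a coordinate and subtracts one from another. Any two integer points of a box with the same coordinate sum are joined by transfers within the box.

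**(a)** Let $\mu_p$ be the output law under $p=(p_1,p_2,p_3)$, and put $f_p=\mu_p/h$ on $F$. Its values are polynomials in $p$. If $p_1=p_2$, then $f_p$ depends only on $s_3$, and similarly for the other pairs. If all three are equal, $f_p$ is unchanged by transfers and so is constant. In particular, every table in $F$ has positive probability at $p^0=(\frac12,\frac12,\frac12)$.

Differentiating the binomial probabilities at $p^0$ gives
$$g_i:=\frac{\partial f_p/\partial p_i}{4f_p}\bigg|_{p^0}=E[t_i\mid S]-\frac n2 .$$
Varying $p_i$ alone keeps the other two equal, so $g_i$ depends only on $s_i$. Varying all three together shows that
$$g_1(s_1)+g_2(s_2)+g_3(s_3)\ \text{ is constant on }F.\tag{7}$$

Let $z$ be an integer vector with $0\le z_i\le a_i-1$ and sum $b_1-1$. Adding one to any coordinate of $z$ gives a point of $F$. Comparing these three points in (7) shows that $g_i(z_i+1)-g_i(z_i)$ has the same value $\psi(z)$ for $i=1,2,3$. A transfer leaves one coordinate of $z$ unchanged, so it leaves $\psi(z)$ unchanged. Hence $\psi$ is constant. The condition on $b_1$ ensures that $z_i$ takes every value in $\{0,\dots,a_i-1\}$. Thus $g_i$ is affine with slope $\psi$ on $\{0,\dots,a_i\}$.

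Each outcome is a fair bit independent of the others. By $\epsilon$-DP, its posterior odds given $S$ lie in $[e^{-\epsilon},e^\epsilon]$, so its posterior mean is within $\omega/2$ of $\frac12$. Hence $|g_i|\le\omega n/2$, and
$$|\psi|\,a_i=|g_i(a_i)-g_i(0)|\le\omega n .$$

**(b), lower bound.** We may assume $E\|S-T\|_2^2\le2n$. Let $A$ be the event that the row sums of $S$ are within $n^{2/3}$ of $n$ and its column sums are within $n^{2/3}$ of $3n/2$. Chebyshev's inequality gives $\Pr(A)\to1$. For large $n$, part (a) applies on $A$, with $|\psi|\le\omega+o(1)$ uniformly.

Let $\Pi$ be the orthogonal projection of $\mathbb R^3$ onto the vectors with sum zero. Put $v_i=s_i-a_ib_1/|S|$, so that $\Pi v=v$. Given a fiber $F$ in $A$, the table $S$ is hypergeometric. Hence $E[v\mid F]=0$ and $E[\|v\|_2^2\mid F]=n/2+o(n)$, uniformly in $F$. By (a),
$$E[\langle v,\Pi t\rangle\mid F]=\psi\,E[\|v\|_2^2\mid F].$$
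Also $E[\|\Pi t\|_2^2\,1_A]=n/2+o(n)$, because $\|\Pi t\|_2^2/n$ has mean $\frac12$ and bounded second moment. Expanding the square gives
$$E[\|v-\Pi t\|_2^2\,1_A]\ge(1-\omega)n-o(n).$$

Let $d_i=(S[i,1]-S[i,2])/2$. Applying $x^2+y^2\ge(x-y)^2/2$ to each row and projecting gives $\|S-T\|_2^2\ge2\|\Pi d-\Pi t\|_2^2$. On $A$,
$$\Pi d-v=(b_1/|S|-\tfrac12)\,\Pi a=O(n^{1/3}).$$
Therefore $E\|S-T\|_2^2\ge2(1-\omega)n-o(n)$, and $2(1-\omega)=4/(1+e^\epsilon)$.

**(b), upper bound.** Let $\epsilon_2=n^{-1/4}$. Flip each outcome independently with probability $\theta=1/(1+e^{\epsilon-\epsilon_2})$, and let $s'$ be the resulting counts of ones. Let $b'$ be $\sum_it_i$ plus $\nu_{\epsilon_2}$-noise, clipped to $[0,3n]$. Apply Relabel to the $3n$ flipped outcomes so that exactly $b'$ of them are ones, and tabulate by group.

This release is $\epsilon$-DP by composition. Its treatment of the outcomes ignores the groups and commutes with permutations. It therefore preserves exchangeability within any two groups, so it is pairwise exact. Its error is
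$$\|S-T\|_2^2=2\|\Pi(s-t)\|_2^2+\tfrac23\Big(b'-\sum_it_i\Big)^2 .$$
By (1), the last term has mean $O(\sqrt n)$. The coordinates of $s'-t$ are independent with mean zero and variance $n\theta$, so $E\|\Pi(s'-t)\|_2^2=2n\theta$.

It remains to bound the effect of relabeling. Given $s'$ and $b'$, it samples $\ell=|b'-\sum_is'_i|$ records without replacement, either from the ones or from the zeros. Here $E\ell=O(\sqrt n)$. If $\chi\in[0,1]$ is the sampling fraction, the hypergeometric mean and variance give
$$E[\|\Pi(s-s')\|_2^2\mid s',b']\le\ell+\chi^2\|\Pi s'\|_2^2 .$$
Now $\chi\to0$ in probability and $\|\Pi s'\|_2^2/n$ has bounded second moment. So the right side has mean $o(n)$, and
$$E\|S-T\|_2^2=4n\theta+o(n)=\frac{4n}{1+e^\epsilon}+o(n).\qquad∎$$
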